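# A short complexity proof for two Mehrotra-type predictor–corrector algorithms for sufficient linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Liu and Liu [Appl. Numer. Math. 62 (2012) 1685–1700] introduced two Mehrotra-type algorithms for the sufficient horizontal linear complementarity problem. They proved that, from a strictly feasible point in a fixed neighborhood $\mathcal N_\infty^-(\gamma)$ of the central path, each needs $\mathcal O((1+\chi)n\log((x^0)^Ts^0/\epsilon))$ iterations, where $\chi$ is the handicap. We derive both results from one elementary, self-contained argument. The algorithms, their parameter ranges and the assumptions on the problem are unchanged. For both algorithms the constant in the bound is at most $300/\gamma$.

*Keywords:* Linear complementarity problem; Interior-point method; Mehrotra-type algorithm; Handicap; Polynomial complexity

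## 1. Introduction

Mehrotra's predictor–corrector method [7] underlies most implementations of interior-point methods. It uses the affine scaling direction both to select a centering parameter and to add a second-order term to the Newton system. These features place it outside the classical analysis of long-step methods [11, Chapter 5]. Zhang and Zhang [12] proved polynomial bounds for two variants. Salahi, Peng and Terlaky [9] showed that Mehrotra's rule can force very short steps, and obtained an $\mathcal O(nL)$ bound for linear programming by adding a safeguard. Here and below, $L=\log((x^0)^Ts^0/\epsilon)$.

For linear complementarity problems (LCPs), the usual setting is the class of $P_*(\kappa)$-matrices of Kojima et al. [3]. By Väliaho's theorem [10], the union of these classes is the class of sufficient matrices. The least admissible $\kappa$ is the handicap $\chi$. Liu, Liu and Liu [4] extended the safeguarded algorithm to sufficient horizontal LCPs, and proposed a second algorithm that confines the centering parameter to a fixed interval. Neither algorithm uses $\chi$. The main result of [4], its Theorems 3 and 6, is that both stop within $\mathcal O((1+\chi)nL)$ iterations. A later Mehrotra-type variant of Zhou, Zhang and Huang [13] has the bound $\mathcal O((1+\kappa)^2nL)$. Other interior-point methods achieve $\mathcal O((1+\chi)\sqrt nL)$, for example that of Liu and Potra [5], and Ma, Végh and Vladu [6] recently obtained square-root dependence on $1+\chi$ with a larger power of $n$. These results concern different iterations. For the two algorithms of [4], the only proof we know is the original one.

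That proof treats the algorithms separately and is organized in eleven lemmas, two corollaries and four auxiliary theorems. We prove both theorems, under the same assumptions, from four short lemmas. Three changes account for the saving.

1. We estimate the corrector once, by a quantity proportional to the centering parameter $\sigma$ whenever $\sigma\ge\gamma$. The gain from centering is also proportional to $\sigma$. Thus $\sigma$ cancels, and one step-size bound serves both algorithms.
2. We estimate only the positive part of the product $\Delta x\Delta s$. The definition of the handicap controls the rest, so the Euclidean norm estimate that [4] takes from [2] is not needed.
3. We do not bound the step actually taken from below. That step minimizes a quadratic majorant of the gap, so it suffices to evaluate the majorant at one admissible point. This removes Lemmas 6, 7 and 10 and Corollary 2 of [4], and the separate estimates in its Lemmas 8, 9 and 11.

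The individual tools are known. The overall plan is the long-step argument in [11]. Bounding positive products by $4ab\le(a+b)^2$ is standard [3,8], as is comparing a line search with a trial step (see, for example, [1]). The facts about the predictor in our Lemma 1 and the majorant in our Lemma 4 occur in [4], which builds on [9]. Everything we use is proved below.

Products, quotients, absolute values and inequalities of vectors are componentwise. We write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. The all-ones vector is $e$, and $\|y\|_1=\sum_i|y_i|$.

Section 2 states the problem. Section 3 contains the four lemmas and the bound for the safeguarded algorithm. Section 4 applies the same lemmas to the second algorithm, and Section 5 concludes.

## 2. The sufficient horizontal linear complementarity problem

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal LCP asks for $x,s\in\mathbb R^n$ with

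$$Qx+Rs=b,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

It is called *sufficient* if, for some $\kappa\ge0$,

$$Qu+Rv=0\quad\Longrightarrow\quad\|(uv)^-\|_1\le(1+4\kappa)\|(uv)^+\|_1 .$$

The *handicap* $\chi$ is the least such $\kappa$. We assume throughout that (1) is sufficient, so that

$$Qu+Rv=0\quad\Longrightarrow\quad\|uv\|_1\le(2+4\chi)\|(uv)^+\|_1 . \tag{2}$$

A pair $(x,s)\ge0$ with $Qx+Rs=b$ is *feasible*, and its *gap* is $x^Ts$. An *$\epsilon$-approximate solution* is a feasible pair with gap at most $\epsilon$. With $\mu_g=x^Ts/n$, the algorithms work in the neighborhood

$$\mathcal N_\infty^-(\gamma)=\{(x,s)>0:\ Qx+Rs=b,\ xs\ge\gamma\mu_ge\}.$$

As in [4], a starting point in this set is part of the input.

Every search direction solves a system

$$Qu+Rv=0,\qquad su+xv=a \tag{3}$$

with $x,s>0$. This square system has a unique solution. Indeed, $a=0$ gives $uv=-(s/x)u^2\le0$, so $uv=0$ by (2), and then $u=v=0$. Since $4(su)(xv)\le(su+xv)^2$, the solution satisfies

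$$(uv)^+\le\frac{a^2}{4xs}. \tag{4}$$

## 3. The safeguarded algorithm and convergence analysis

### 3.1. The safeguarded Mehrotra-type algorithm

We recall the iteration of [4], dividing all products by $\mu_g$. Let $(x,s)\in\mathcal N_\infty^-(\gamma)$. The predictor $(\Delta x^a,\Delta s^a)$ solves (3) with $a=-xs$. Put

$$w=\frac{xs}{\mu_g},\qquad p=\frac{\Delta x^a\Delta s^a}{\mu_g}.$$

By the definition of the neighborhood and by (4),

$$w\ge\gamma e,\qquad e^Tw=n,\qquad p^+\le w/4. \tag{5}$$

Let $\alpha_a$ be the largest number in $[0,1]$ for which the *predictor point* $(x+\alpha_a\Delta x^a,\,s+\alpha_a\Delta s^a)$ is nonnegative. Multiplying its two parts gives

$$(1-\alpha_a)w+\alpha_a^2p\ge0. \tag{6}$$

Mehrotra's centering parameter is the cube of the mean of this vector:

$$\tau=\left(1-\alpha_a+\alpha_a^2\,e^Tp/n\right)^3 .$$

If $p^+=0$, then $p=0$ by (2). The products along the predictor direction are then $(1-\alpha)xs$, so $\alpha_a=1$ and the predictor point solves (1). Otherwise define

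$$k_a=\max\left\{1,\frac{\|p^-\|_1}{\|p^+\|_1}\right\},\qquad h=p^+-\frac{p^-}{k_a},\qquad q=\alpha_ah .$$

The vector $\mu_gq$ is the second-order term denoted by $\bar\alpha_a(\Delta x^a\Delta s^a)$ in [4].

For a centering parameter $\sigma$, the corrector $(\Delta x,\Delta s)$ solves (3) with $a=\mu_g(\sigma e-w-q)$. Put $d=\Delta x\Delta s/\mu_g$ and $(x(\alpha),s(\alpha))=(x,s)+\alpha(\Delta x,\Delta s)$. Then $Qx(\alpha)+Rs(\alpha)=b$ and

$$w(\alpha):=\frac{x(\alpha)s(\alpha)}{\mu_g}=(1-\alpha)w+\alpha(\sigma e-q)+\alpha^2d. \tag{7}$$

The maximal corrector step is

$$\alpha_c=\sup\{\beta\ge0:\ (x(\alpha),s(\alpha))\in\mathcal N_\infty^-(\gamma)\text{ for all }\alpha\in[0,\beta]\},$$

and the step taken is

$$\check\alpha=\begin{cases}\alpha_c,& e^Td\le0,\\[2pt] \min\left\{\alpha_c,\dfrac{(1-\sigma)n}{2e^Td}\right\},& e^Td>0.\end{cases} \tag{8}$$

**Algorithm 1** ([4, Algorithm 1]).

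Input: $\epsilon>0$, $\gamma\in(0,0.4]$ and $(x,s)=(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$.

- **Step 1.** If $x^Ts\le\epsilon$, return $(x,s)$.
- **Step 2.** Compute the predictor and $\alpha_a$. If the predictor point has gap less than $\epsilon$, return it.
- **Step 3.** If $\alpha_a\ge0.1$, compute the corrector and $\alpha_c$ for $\sigma=\tau$. If in addition $\alpha_c\ge\gamma/(3n)$, go to Step 5.
- **Step 4.** (Safeguard.) Compute the corrector and $\alpha_c$ for $\sigma=\gamma/(1-\gamma)$.
- **Step 5.** Replace $(x,s)$ by $(x(\check\alpha),s(\check\alpha))$ and go to Step 1.

### 3.2. Polynomial complexity of Algorithm 1

The four lemmas concern one iteration from a point of $\mathcal N_\infty^-(\gamma)$ at which $p^+\ne0$. They hold for arbitrary parameters

$$0<\gamma\le\tfrac12,\qquad 0\le\sigma\le0.9, \tag{9}$$

regardless of how $\sigma$ is chosen. We begin with the second-order term.

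**Lemma 1.** *We have $q\le w/4$, $\ e^Tq\ge0$ and $\sum_iq_i^2/w_i\le n/2$.*

**Proof.** By (5), $q\le p^+\le w/4$. The definition of $k_a$ gives

$$\|p^-\|_1/k_a\le\|p^+\|_1\le n/4,$$

so $e^Th\ge0$ and $\|h\|_1\le n/2$. In particular $e^Tq\ge0$. By (5) and (6), $\alpha_a^2|h|\le\alpha_a^2|p|\le w$. Hence $q_i^2/w_i=\alpha_a^2h_i^2/w_i\le|h_i|$, and summing proves the last claim. □

The next lemma is the only estimate of the corrector that we need.

**Lemma 2.** *With $m=\max\{1,\sigma/\gamma\}$, we have $\|d^+\|_1\le\frac34mn$.*

**Proof.** By (5),

$$\sum_i\frac{(\sigma-w_i)^2}{w_i}\le\left(\frac{\sigma^2}{\gamma}-2\sigma+1\right)n\le(\sigma m+1-\sigma)n\le mn .$$

Therefore (4) and Lemma 1 give

$$\|d^+\|_1\le\sum_i\frac{(\sigma-w_i-q_i)^2}{4w_i}\le\sum_i\frac{(\sigma-w_i)^2+q_i^2}{2w_i}\le\frac{mn}2+\frac n4\le\frac34mn. \qquad\square$$

We now bound the maximal step from below. Set

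$$\theta=\frac{\gamma}{6(1+2\chi)n}.$$

**Lemma 3.** *If $\sigma\ge\gamma$, then $\alpha_c\ge\theta$.*

**Proof.** The function $\varphi(y)=\min_iy_i-\gamma e^Ty/n$ is positively homogeneous and satisfies $\varphi(y+z)\ge\varphi(y)+\varphi(z)$. Let $0<\alpha<\theta$, and rewrite (7) as a combination with positive coefficients:

$$w(\alpha)=\left(1-\tfrac54\alpha\right)w+\alpha\sigma e+\alpha\left(\tfrac14w-q\right)+\alpha^2d .$$

Here $\varphi(w)\ge0$ and $\varphi(e)=1-\gamma\ge\frac12$. By Lemma 1, the vector $\frac14w-q$ is nonnegative with mean at most $\frac14$, so $\varphi(\frac14w-q)\ge-\gamma/4\ge-\sigma/4$. By (2) and Lemma 2, in which now $m=\sigma/\gamma$,

$$\varphi(d)\ge-\|d^-\|_1-\|d^+\|_1\ge-(2+4\chi)\frac{3\sigma n}{4\gamma}=-\frac{\sigma}{4\theta}.$$

Adding these bounds, we obtain

$$\varphi(w(\alpha))\ge\frac{\alpha\sigma}{4}\left(1-\frac\alpha\theta\right)>0 .$$

This gives the centrality inequality in the definition of $\mathcal N_\infty^-(\gamma)$. Since $\varphi(y)\le(1-\gamma)\min_iy_i$, it also gives $w(\alpha)>0$. Thus no component of $x(\alpha)$ or $s(\alpha)$ vanishes on $[0,\theta)$, and by continuity all remain positive. □

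The last lemma turns a bound on $\alpha_c$ into a decrease of the gap. It does not require $\sigma\ge\gamma$.

**Lemma 4.** *If $\alpha_c\ge\theta$, then $(x(\check\alpha),s(\check\alpha))$ lies in $\mathcal N_\infty^-(\gamma)$ or solves (1), and*

$$x(\check\alpha)^Ts(\check\alpha)\le(1-\delta)\,x^Ts,\qquad\text{where }\ \delta=\frac{\gamma}{300(1+\chi)n}.$$

**Proof.** Average (7) and use $e^Tq\ge0$. For every $\alpha\ge0$,

$$\frac{x(\alpha)^Ts(\alpha)}{x^Ts}\le f(\alpha):=1-(1-\sigma)\alpha+\frac{e^Td}{n}\alpha^2 .$$

If $e^Td\le0$, this forces $\alpha_c\le1/(1-\sigma)$. Hence $\check\alpha$ is finite in both cases of (8). The new point is a limit of points of $\mathcal N_\infty^-(\gamma)$. It therefore belongs to that set if its gap is positive, and solves (1) otherwise.

Rule (8) says exactly that $\check\alpha$ minimizes $f$ subject to $0\le\alpha\le\alpha_c$. Also, $e^Td/n\le3/(4\gamma)$ by Lemma 2, because $m\le1/\gamma$. Hence

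$$f(\check\alpha)\le f(t)\le1-t\left(1-\sigma-\frac{3t}{4\gamma}\right)\qquad\text{for all }t\in[0,\theta]. \tag{10}$$

Take $t=\gamma/(15(1+\chi)n)\le\theta$. The expression in parentheses is at least $\frac1{10}-\frac1{20}$, so $f(\check\alpha)\le1-t/20=1-\delta$. □

We can now prove [4, Theorem 3], with an explicit constant.

**Theorem 1.** *Let (1) be sufficient with handicap $\chi$. Let $\gamma\in(0,0.4]$, $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$ and $0<\epsilon<(x^0)^Ts^0$. Then Algorithm 1 returns an $\epsilon$-approximate solution after at most*

$$\left\lceil\frac{300(1+\chi)n}{\gamma}\,\log\frac{(x^0)^Ts^0}{\epsilon}\right\rceil \tag{11}$$

*iterations.*

**Proof.** We check that (9) and $\alpha_c\ge\theta$ hold whenever Step 5 is reached.

If it is reached from Step 3, then $\alpha_c\ge\gamma/(3n)\ge\theta$. Moreover, (5), (6) and $\alpha_a\ge0.1$ give

$$0\le\sigma=\tau\le(1-\alpha_a/2)^6\le0.95^6<3/4 .$$

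If it is reached from Step 4, then $\gamma\le\sigma\le2/3$, and $\alpha_c\ge\theta$ by Lemma 3.

Thus Lemma 4 applies to every update. After $k$ updates the gap is at most $(1-\delta)^k(x^0)^Ts^0\le\exp(-k\delta)\,(x^0)^Ts^0$, which is at most $\epsilon$ once $k$ reaches (11). □

**Remark 1.** The constant 300 was chosen to cover both algorithms and every $n\ge1$. In Algorithm 1 we have $\sigma\le3/4$. For $n\ge2$, taking $t=\theta$ in (10) therefore gives the contraction factor $1-\gamma/((32+64\chi)n)$. The factor in [4] is $1-\gamma/((36+84\chi)n)$.

## 4. The algorithm with truncated centering and convergence analysis

### 4.1. The Mehrotra-type algorithm with truncated centering

The second algorithm of [4] has no safeguard step. It projects $\tau$ onto a fixed interval instead.

**Algorithm 2** ([4, Algorithm 2]).

Input: $\epsilon>0$, $0<\rho_0<\rho_1\le0.9$, $\gamma=\rho_0/(1+\rho_0)$ and $(x,s)=(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$.

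- **Steps 1 and 2.** As in Algorithm 1.
- **Step 3.** Compute the corrector and $\alpha_c$ for $\sigma=\min\{\max\{\rho_0,\tau\},\rho_1\}$.
- **Step 4.** Replace $(x,s)$ by $(x(\check\alpha),s(\check\alpha))$ and go to Step 1.

### 4.2. Polynomial complexity of Algorithm 2

No further estimate is needed to obtain [4, Theorem 6].

**Theorem 2.** *Let (1) be sufficient with handicap $\chi$. Let $0<\rho_0<\rho_1\le0.9$, $\gamma=\rho_0/(1+\rho_0)$, $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$ and $0<\epsilon<(x^0)^Ts^0$. Then Algorithm 2 returns an $\epsilon$-approximate solution within the number of iterations given by (11).*

**Proof.** We have $\gamma<1/2$, and $\gamma\le\rho_0\le\sigma\le0.9$ in every iteration. By Lemmas 3 and 4, each update multiplies the gap by at most $1-\delta$. The count follows as in Theorem 1. □

**Remark 2.** The contraction factor proved in [4] for Algorithm 2 is $1-\gamma^2/(40(1+\chi)n)$. Theorem 2 thus lowers the order of the iteration bound in $\gamma$ from $\gamma^{-2}$ to $\gamma^{-1}$. Our constant is the smaller one when $\gamma<2/15$, and is within a factor of 4 of the earlier one otherwise.

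## 5. Conclusions

We have proved the $\mathcal O((1+\chi)n\log((x^0)^Ts^0/\epsilon))$ bound for both algorithms of [4] by a single argument, for sufficient problems with a starting point in $\mathcal N_\infty^-(\gamma)$. Mehrotra's second-order term enters only through the three inequalities of Lemma 1. The size of the handicap matters in only one estimate, the lower bound on $\varphi(d)$ in Lemma 3. The same proof covers any rule that selects $\sigma\in[\gamma,0.9]$, provided $\gamma\le1/2$. Since the algorithms are unchanged, we refer to [4, Section 5] for numerical results.

## References

[1] W. Ai, S. Zhang, An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP, SIAM J. Optim. 16 (2005) 400–417.

[2] F. Gurtuna, C. Petra, F.A. Potra, O. Shevchenko, A. Vancea, Corrector–predictor methods for sufficient linear complementarity problems, Comput. Optim. Appl. 48 (2011) 453–485.

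[3] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Springer-Verlag, 1991.

[4] H. Liu, X. Liu, C. Liu, Mehrotra-type predictor–corrector algorithms for sufficient linear complementarity problem, Appl. Numer. Math. 62 (2012) 1685–1700.

[5] X. Liu, F.A. Potra, Corrector-predictor methods for sufficient linear complementarity problems in a wide neighborhood of the central path, SIAM J. Optim. 17 (2006) 871–890.

[6] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[7] S. Mehrotra, On the implementation of a primal–dual interior point method, SIAM J. Optim. 2 (1992) 575–601.

[8] S. Mizuno, M.J. Todd, Y. Ye, On adaptive-step primal–dual interior-point algorithms for linear programming, Math. Oper. Res. 18 (1993) 964–981.

[9] M. Salahi, J. Peng, T. Terlaky, On Mehrotra-type predictor–corrector algorithms, SIAM J. Optim. 18 (2007) 1377–1397.

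[10] H. Väliaho, $P_*$-matrices are just sufficient, Linear Algebra Appl. 239 (1996) 103–108.

[11] S.J. Wright, Primal–Dual Interior-Point Methods, SIAM, Philadelphia, 1997.

[12] Y. Zhang, D. Zhang, On polynomiality of the Mehrotra-type predictor–corrector interior-point algorithms, Math. Program. 68 (1995) 303–318.

[13] Y. Zhou, M. Zhang, Z. Huang, On complexity of a new Mehrotra-type interior point algorithm for $P_*(\kappa)$ linear complementarity problems, J. Inequal. Appl. 2019 (2019), Article 6.
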